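# Small vertex separators in association schemes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vertex separators and the min-cut problem in connected graphs of valency $k$ whose edge set is one class of an association scheme. For commutative schemes we prove the following alternative. A separator that leaves at least $a$ vertices on each side has $\Omega(\sqrt{ka})$ vertices, unless the graph has a polygon as a quotient, with classes at most a constant times as large as the separator. The order $\sqrt{ka}$ is best possible. For noncommutative schemes we obtain the same alternative with $(k^2a)^{1/3}$. When $a\ge k$, both bounds extend to partitions that cut edges, and both are certified by the strongest semidefinite relaxation of Rendl and Sotirov.

We also describe the minimum separators, without assuming commutativity. They are neighbourhoods of vertices, except in blow-ups of cycles of length at least six and of the cuboctahedron.

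**Keywords** vertex separator · minimum cut · association scheme · semidefinite programming · symmetry reduction

## 1 Introduction

A vertex separator of a connected graph is a set of vertices whose deletion disconnects it. A small separator is easy to verify, but it is much harder to certify that none exists.

Rendl and Sotirov [11] look for such certificates through the min-cut problem. Let $G$ have vertex set $V$, $|V|=n$, and adjacency matrix $A$. For $m=(m_1,m_2,m_3)$ with sum $n$ and $m_1,m_2\ge1$, $m_3\ge0$, put

$$\mathrm{OPT}_{\rm MC}(m)=\min\Big\{\sum_{u\in S_1,\,v\in S_2}A_{uv}:\ (S_1,S_2,S_3)\text{ partitions }V,\ |S_i|=m_i\Big\}.$$

The value is zero exactly if there is a separator $S_3$ with sides $S_1,S_2$ of the given sizes. Their relaxations can be reduced in size for highly symmetric graphs [11, Section 6]. We ask what can be certified for all such graphs at once, when symmetry is understood combinatorially and no automorphisms are assumed.

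An *association scheme* on $V$ is a partition of $V\times V$ into nonempty relations $R_i$ with three properties: $R_0$ is the diagonal, the transpose of each $R_i$ is some $R_j$, and the span of the zero-one matrices $A_i$ of the relations is closed under multiplication. The scheme is *commutative* if the $A_i$ commute, which holds whenever they are all symmetric. A *scheme graph* is a connected undirected graph whose adjacency matrix is one of the $A_i$, say $A=A_1$. Distance-regular graphs and connected arc-transitive graphs are examples. We denote the valency by $k$.

A *polygon quotient* of a scheme graph is a partition of $V$ into at least three cyclically ordered classes such that

- every vertex has $k/2$ neighbours in the preceding class and $k/2$ in the following one, and
- lying in the same class is a union of relations $R_i$.

The classes then have equal size. Let $h(G)$ be the smallest class size of a polygon quotient, and let $h(G)=\infty$ if there is none.

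Polygon quotients produce separators of size $O(h(G))$ with any desired balance. Our main result is that, in a commutative scheme, nothing else produces separators much smaller than those of a planar grid.

Section 2 reviews earlier bounds and section 3 states the new ones. Section 4 averages the relaxation over the scheme. Section 5 constructs a polygon quotient from slow growth of balls, and section 6 treats minimum separators. Section 7 concludes, and section 8 contains one postponed proof.

**Example 1** The *$t$-fold blow-up* of a graph, $t\ge1$, replaces each vertex by $t$ independent vertices and each edge by $K_{t,t}$. Let $G$ be the $t$-fold blow-up of the $q\times q$ toroidal grid, $q\ge5$, so that $k=4t$ and $n=tq^2$. This graph is arc-transitive, and any two vertices are exchanged by an automorphism. Hence it belongs to a symmetric scheme. An $r\times r$ square with $r\le q/2$ has $a=tr^2$ vertices and is cut off by $4tr=2\sqrt{ka}$ vertices.

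**Notation.** We write $d$ for the distance, $D$ for the diameter and $B_r(x)$ for the ball of radius $r$. The neighbourhood of $x$ is $N(x)$, and $N(X)=\bigcup_{x\in X}N(x)$. The number of edges inside $X$ is $e(X)$, and $\bar e(X,X')$ counts the nonadjacent pairs in $X\times X'$. The all-ones matrix is $J$, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

In a scheme, $A_i$ has constant row and column sums $k_i$. The distance has a constant value $r_i$ on $R_i$, so $b_r=|B_r(x)|$ does not depend on $x$. Closure under multiplication gives the following transfer principle.

**(T)** If $(u,v)$ and $(u',v')$ lie in the same relation, then for every $z$ there is a $z'$ with $d(u',z')=d(u,z)$ and $d(v',z')=d(v,z)$.

Here $u'$ can be any vertex. In particular, if $2L\le D$, then every vertex is the midpoint of a geodesic of length $2L$.

## 2 Overview of known bounds

### 2.1 Eigenvalue and semidefinite bounds

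Let $\lambda_2$ and $\lambda_n$ be the second smallest and the largest Laplacian eigenvalue. For $m_1=m_2=a$, the bound of Helmberg, Mohar, Poljak and Rendl [8] reads

$$\mathrm{OPT}_{\rm MC}(m)\ge \frac{a}{2n}(n\lambda_2-m_3\lambda_n).\tag{1}$$

The strongest relaxation in [11] is called $SDP_4$, and we denote its value by $SDP_4(m)$. If $x_1,x_2$ are the characteristic vectors of $S_1,S_2$, its variable

$$Y=\begin{pmatrix}Y_1&Z\\ Z^{\rm T}&Y_2\end{pmatrix}\quad\text{models}\quad\binom{x_1}{x_2}\binom{x_1}{x_2}^{\rm T},$$

and its objective is $\langle A,Z\rangle$. Put $y_j=\operatorname{diag}(Y_j)$, $W=Z+Z^{\rm T}$ and $\sigma(v)=1-y_1(v)-y_2(v)$. We use only the following linear constraints of $SDP_4$:

$$\operatorname{tr}Y_j=m_j,\quad\langle J,Z\rangle=m_1m_2,\quad Z_{uu}=0,\quad 0\le Z_{uv}\le\min\{y_1(u),y_2(v)\},\tag{2}$$

$$Y_{il}+Y_{jl}\le Y_{ll}+Y_{ij}\qquad(i,j,l\text{ distinct}),\tag{3}$$

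$$y_1(u)+y_2(u)-(Y_1+Y_2)_{uv}\le\sigma(v)+W_{uv}\qquad(u\ne v).\tag{4}$$

Here (3) are triangle inequalities of the boolean quadric polytope, and (4) is inequality (16) of [11].

### 2.2 Connectivity of scheme graphs

Brouwer and Mesner [4] proved that the minimum separators of a strongly regular graph are vertex neighbourhoods. Brouwer and Koolen [3] extended this to distance-regular graphs with $k>2$. Brouwer [2] conjectured that connected graphs in symmetric schemes have vertex connectivity $k$; see [9] for partial results. Sun, Yang and Xu [12] proved the edge version, and the vertex version was recently proved in [5].

The value $k$ does not distinguish the removal of a single vertex from a balanced separation. Nor does it say which separators attain it. These are the two questions treated here.

### 2.3 Graphs with a transitive group

Meng [10] classified the vertex- and edge-transitive graphs with a minimum separator that is not a neighbourhood. His list is the one in Theorem 2 below.

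DeVos and Mohar [7] considered a vertex-transitive graph of diameter at least $31(s+1)^2$ with a separator of size $s$. They showed that the smaller side has at most $2s^3+s^2$ vertices or the graph is ring-like. The underlying gap between linear and quadratic growth is classical for groups [14], and [13] gives a general structure theory. These proofs rely on the group.

Averaging over geodesics, which we use in section 4, is a known route from growth to expansion; see [1, 3, 6].

## 3 The new bounds

Let $c_0=1/60000$.

**Theorem 1** *Let $G$ be a scheme graph of valency $k$, and let $a=\min\{m_1,m_2\}\ge k$. If the scheme is commutative, then*

$$m_3+\frac2k\,\mathrm{OPT}_{\rm MC}(m)\ \ge\ m_3+\frac2k\,SDP_4(m)\ \ge\ c_0\min\{h(G),\sqrt{ka}\}.$$

*For an arbitrary scheme the same holds with $(k^2a)^{1/3}$ in place of $\sqrt{ka}$.*

**Theorem 2** *Let $G$ be a noncomplete scheme graph of valency $k$, and let $S$ be a minimum separator. Then $|S|=k$. Moreover, $S$ is the neighbourhood of a vertex, unless $G$ is a blow-up of a cycle of length at least six or of the cuboctahedron.*

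The equality $|S|=k$ is the statement of Brouwer's conjecture, for which we refer to [5]. Our proof recovers it, but the contribution of Theorem 2 is the classification.

Both exceptions occur. In the cycle, take two vertices at distance three. In the cuboctahedron, which is the line graph of the cube, take four parallel edges of the cube. Then blow up.

A scheme is *primitive* if no union of its relations is a nontrivial equivalence relation.

**Corollary 3** *Let $G$ be a scheme graph of valency $k\ge3$ in a primitive commutative scheme. Then every separator with at least $a$ vertices on each side has at least $c_0\sqrt{ka}$ vertices.*

*Proof* A polygon quotient would have singleton classes and force $k=2$. So $h(G)=\infty$. Use Theorem 1 if $a\ge k$ and Theorem 2 otherwise. □

The term $h(G)$ in Theorem 1 has the right order, because $\mathrm{OPT}_{\rm MC}(m)=0$ whenever $m_3\ge3h(G)$. Indeed, delete one class and list the other vertices class by class. The first $m_1$ and the last $m_2$ of them have a whole class between them.

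**Example 2** We return to Example 1. A polygon quotient has at most $2D+1\le3q$ classes, so $h(G)\ge tq/3\ge\sqrt{ka}/3$ for the squares considered there. Thus the order $\sqrt{ka}$ is also best possible.

On these graphs $\lambda_2\le4\pi^2t/q^2$ and $\lambda_n\ge4t$. Hence (1) excludes only separators with fewer than $3k$ vertices. By Theorem 1, $SDP_4$ certifies the correct order $\sqrt{kn}$ for balanced separators.

## 4 Symmetry reduction

We average a feasible matrix over the relations, by setting

$$\varphi_i=\frac{\langle A_i,W\rangle}{2k_i}.$$

**Lemma 4** *Choose a pair of $R_i$ uniformly at random, and then a uniformly random geodesic $v_0,\dots,v_r$ between its ends. Each arc $(v_t,v_{t+1})$ is uniformly distributed on $R_1$.*

*Proof* All pairs of $R_i$ are joined by equally many geodesics, so the chosen geodesic is uniform among those with ends in $R_i$. For adjacent $u,v$, the number of these with $(v_t,v_{t+1})=(u,v)$ is $(A^tA_iA^{r-t-1})_{uv}$. This is constant on $R_1$. □

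**Lemma 5** *Let $Y$ satisfy (2)–(4), and put $a=\min\{m_1,m_2\}$ and $g=m_3+2\langle A,Z\rangle/k$. Then*

$$\sum_ik_i\varphi_i=m_1m_2,\qquad\sum_ik_i(a-\varphi_i)=a(a+m_3),\qquad\varphi_i\le\min\{a,\ r_ig/2\}.$$

*Proof* The two identities, $\varphi_0=0$ and $\varphi_i\le a$ follow from (2). For distinct $u,v,z$, the inequalities (3) give

$$Z_{uz}\le Z_{vz}+y_1(u)-(Y_1)_{uv},\qquad Z_{zu}\le Z_{zv}+y_2(u)-(Y_2)_{uv}.$$

Adding them and using (4), we get $W_{uz}\le W_{uv}+\sigma(v)+W_{vz}$.

Apply this repeatedly along the random geodesic of Lemma 4. In expectation, each arc contributes $2\langle A,Z\rangle/(nk)$ and each inner vertex contributes $m_3/n$. The left-hand side has expectation $2\varphi_i/n$. □

Thus a small value of $g$ forces balls to grow slowly. The next section describes the graphs in which this happens.

## 5 Slow growth and polygon quotients

Put $\omega=2$ if the scheme is commutative and $\omega=3/2$ otherwise. In sections 5.1 and 5.2, $\ell$ is a positive integer with

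$$D\ge700\ell,\qquad b_{4\ell}<k\ell^\omega/50.\tag{5}$$

We set $L=350\ell$ and $w=12\ell$.

### 5.1 Balls lie close to geodesics

**Lemma 6** *Assume (5). Let $\pi(t)$, $-L\le t\le L$, be a geodesic with $\pi(0)=x$. Then every vertex of $B_{27w}(x)$ is within distance $w$ of $\pi$.*

*Proof* Suppose that some vertex at distance $\rho\le27w$ from $x$ is not. Together with $\pi(\rho)$ and $\pi(-\rho)$ it gives three vertices at distance $\rho$ from $x$ that are pairwise more than $12\ell$ apart. We show that this produces too many different triples of distances.

*Sweeps.* For $1\le j\le\ell$, a *sweep of width $j$* is a pair of walks $y_t,y'_t$, $-L\le t\le L-j$, with

$$d(x,y_t)=|t|,\qquad d(x,y'_t)=|t+j|,\qquad d(y_t,y'_t)=j.$$

An example is $y_t=\pi(t)$, $y'_t=\pi(t+j)$.

In a commutative scheme there is a sweep whose pairs all lie in one relation. Let $R_i$ contain $(\pi(-j),x)$. Since $AA_i=A_iA$, whenever one member of a pair in $R_i$ moves along an edge, the other can follow along an edge so that the pair stays in $R_i$.

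For $t\le0$ put $y_t=\pi(t)$, and let $y'_t$ follow in both directions from $y'_{-j}=x$. Then $d(x,y'_t)\le|t+j|$, with equality by the triangle inequality.

Now $(x,y'_0)\in R_i$. By (T), applied to $\pi(L-j)$, some vertex has distance $L$ from $x$ and $L-j$ from $y'_0$. For $t\ge0$, let $y'_t$ run along a geodesic to this vertex and let $y_t$ follow. Then $d(x,y'_t)=t+j$, and hence $d(x,y_t)=t$.

*A winding argument.* Fix any sweep of width $j$. If a vertex at distance $\rho$ from $x$ has distance less than $3\ell$ from some $y_t$, then it has distance less than $6\ell$ from $y_\rho$ or $y_{-\rho}$. So one of our three vertices has distance at least $3\ell$ from all $y_t$. Let $z_0=x,\dots,z_\rho$ be a geodesic to it, and define

$$\Pi(r,t)=\big(d(z_r,y_t),\ d(z_r,y'_t)\big).$$

Cut each unit square of $[0,\rho]\times[-L,L-j]$ into two triangles, and extend $\Pi$ affinely to each of them.

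The side $r=0$ is mapped onto the polygonal path through $(L,L-j)$, $(j,0)$, $(0,j)$, $(L-j,L)$. On the other three sides the first coordinate is at least $3\ell$, by the choice of $z_\rho$ and because $\rho\le L-4\ell$. The image of the boundary therefore winds once around every interior point of $[j,2j]^2$. Hence the image of $\Pi$ contains this square.

On each triangle, both coordinates of $\Pi$ are within $1$ of their values at the right angle. Thus for every target $(u,v)\in[j,2j]^2$ there are an index $t$ and a vertex $z$ with

$$|d(z,y_t)-u|\le1,\qquad|d(z,y'_t)-v|\le1.\tag{6}$$

We use the targets of a grid with spacing $7$. There are at least $j^2/49$ of them.

*Counting.* In the commutative case take $j=\ell$ and a sweep in one relation. By (T), all targets are met as in (6) for one fixed pair $(y,y')$. The corresponding vertices $z$ have disjoint neighbourhoods inside $B_{2\ell+2}(y)$. So $b_{4\ell}\ge k\ell^2/49$, contrary to (5).

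In general, use all $j\in\{\ell,\ell-3,\dots\}$ with $j\ge\ell/2$. This gives at least $(\ell/6)(\ell/14)^2=\ell^3/1176$ triples $(j,u,v)$. Fix a vertex $y$. By (T), for each triple there are $y',z$ with $d(y,y')=j$ that meet the target as in (6).

For $(y'',z'')\in N(y')\times N(z)$, the distances $d(y,y'')$, $d(y,z'')$, $d(y'',z'')$ differ from $j,u,v$ by at most $1,2,3$, respectively. They therefore determine the triple. So the sets $N(y')\times N(z)$ are disjoint subsets of $B_{4\ell}(y)^2$. This gives $b_{4\ell}^2\ge k^2\ell^3/1176$, again contrary to (5). □

### 5.2 An exact coordinate

Lemma 6 is only approximate. We obtain an exact coordinate by measuring the position of a vertex by the volume at one end of a ball around it.

**Proposition 7** *If (5) holds, then $G$ has a polygon quotient and $h(G)\le b_{144\ell}/(144\ell)$.*

*Proof* Let $M$ be the zero-one matrix of the relation $d\le20w$, and put

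$$\Delta(y,y')=(M^3)_{yy}-(M^3)_{yy'}.$$

This number depends only on the relation containing $(y,y')$.

Fix $x$ and a geodesic $\pi$ as in Lemma 6. For $z\in B_{27w}(x)$ let $\pi(t(z))$ be a nearest vertex of $\pi$. Then $d(z,z')$ differs from $|t(z)-t(z')|$ by at most $2w$.

On the shell $\Sigma=\{z:13w\le d(x,z)\le27w\}$ we have $12w\le|t(z)|\le28w$. Split $\Sigma$ into $\Sigma^+$ and $\Sigma^-$ according to the sign of $t$. Distances within a part are at most $18w$, and distances between the parts are at least $22w$. For $y\in B_{7w}(x)$ define

$$f_x(y)=|B_{20w}(y)\cap\Sigma^+|.$$

Let $y,y'\in B_{7w}(x)$, and let $\chi$ be the difference of the columns $y$ and $y'$ of $M$. This vector is supported on $\Sigma$ and sums to zero. Its sums over $\Sigma^+$ and $\Sigma^-$ are thus $\pm(f_x(y)-f_x(y'))$. On $\Sigma\times\Sigma$ the matrix $M$ consists of two all-ones diagonal blocks. Hence

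$$\Delta(y,y')=\tfrac12\chi^{\rm T}M\chi=\big(f_x(y)-f_x(y')\big)^2.\tag{7}$$

Next suppose that $d(y,y')>6w$, say $t(y')>t(y)+4w$. For $z\in\Sigma^+$ we have $t(z)\ge12w>t(y')$, and so

$$d(y',z)\le t(z)-t(y')+2w<t(z)-t(y)-2w\le d(y,z).$$

Some $z=\pi(t)$ with $13w\le t\le27w$ has $d(y',z)=20w$. Therefore $f_x(y')>f_x(y)$.

Write $y\equiv y'$ if $d(y,y')\le6w$ and $\Delta(y,y')=0$. This is a union of relations of the scheme. We have shown, for every $x$, that

$$y\equiv y'\iff f_x(y)=f_x(y')\qquad(y,y'\in B_{7w}(x)).\tag{8}$$

Applying (8) to $y\equiv x\equiv y'$ shows that $\equiv$ is an equivalence relation.

All edges lie in one relation. By (7), $f_x$ changes by $\pm\delta$ along every edge of $B_{7w}(x)$, with $\delta$ independent of $x$. Since $f_x(\pi(7w))\ne f_x(x)$, we have $\delta\ne0$.

For an arc $(x,y)$, the number of neighbours of $x$ equivalent to $y$ is a constant of the scheme. If it were $k$, we would get $\pi(0)\equiv\pi(2)\equiv\dots\equiv\pi(7w)$, which is false. So both signs occur at $x$, each at $k/2$ neighbours.

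By (8), the neighbours of every $x'\equiv x$ lie in the same two classes as those of $x$. As $G$ is connected, the classes form a polygon quotient. Let $h$ be their size.

Vertices in one class are at distance at most $6w$, so $D\le n/(2h)+6w$. In particular there are more than $12w$ classes. The ball $B_{12w}(x)$ contains every class within $6w$ steps of the class of $x$. Hence $b_{12w}\ge12wh$. □

### 5.3 Proof of Theorem 1

Let $Y$ be feasible for $SDP_4$, and define $g$ as in Lemma 5. If $g>a/1050$ we are done, since $a\ge k$.

Otherwise $m_3\le a$, so $\max\{m_1,m_2\}\ge n/3$. Lemma 5 gives $an/3\le m_1m_2\le nDg/2$. Hence $g>0$ and $D\ge2a/(3g)$. Put

$$\ell=\Big\lfloor\frac a{1050g}\Big\rfloor\ge\frac a{2100g}.$$

Then $D\ge700\ell$, and $\varphi_i\le a/3$ whenever $r_i\le700\ell$. The second identity of Lemma 5 has nonnegative terms. It yields $\frac23ab_{700\ell}\le2a^2$, that is, $b_{700\ell}\le3a$.

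If (5) holds, Proposition 7 gives $h(G)\le3a/(144\ell)\le44g$. If it fails, then $\ell^\omega\le150a/k$, and

$$g\ge\frac a{2100\,(150a/k)^{1/\omega}}\ge c_0\,k^{1/\omega}a^{1-1/\omega}.\qquad\square$$

## 6 Minimum separators

Let $G$ be a noncomplete scheme graph, and let $S$ be a minimum separator that is not a neighbourhood. Then $s=|S|\le k$, and $G-S$ has no isolated vertex. Let $S_1,S_2$ be sides of $S$ with $a=m_1\le m_2$, and let $\varphi_i$ belong to this partition.

Adjacent vertices have a constant number $\lambda$ of common neighbours. Put

$$\beta=k-\lambda,\qquad K=b_2-k.$$

The neighbourhoods of the ends of an edge in $S_1$ cover $k+\beta$ vertices of $S_1\cup S$. So $a\ge\beta$.

### 6.1 Local inequalities

For $z\in S$, let $P,Q,C$ be the sets of its neighbours in $S_1,S_2,S$. Their sizes are $p_z,q_z,c_z$, and we drop the index when $z$ is fixed. For $v\in N(z)$, the set $T_v=N(z)\setminus N(v)$ has $\beta$ elements and contains $v$. If $v\in P$, it also contains $Q$. By this and the minimality of $S$, we have $1\le p,q<\beta$. Define

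$$\eta=\max_z\frac{p_z+q_z}2,\qquad\gamma=\sum_z\frac{p_z+q_z}{2k},\qquad\gamma'=\sum_z\frac{\min\{p_z,q_z\}}k,\qquad\Psi=\sum_z\frac{p_zq_z}k.$$

Then $\gamma'\le\gamma\le\eta<\beta$ and $2\gamma\le s$. Also $\Psi\le\eta\gamma$, with equality only if $p_z=q_z=\eta$ for all $z$.

Let $\mu_i$ be the number of common neighbours of a pair in $R_i$. Let $\Phi=\sum_{r_i=2}k_i\varphi_i$, which is the number of pairs in $S_1\times S_2$ at distance two.

**Lemma 8** *We have $\varphi_i\le(r_i-1)\gamma$ if $r_i\ge1$, and $\varphi_i\le\gamma'$ if $r_i=2$. Moreover $K\ge\beta$ and*

$$\Phi\le(K-\beta)\gamma'+\Psi.\tag{9}$$

*Equality in (9) forces $\varphi_i=\gamma'$ whenever $r_i=2$ and $\mu_i<k$.*

*Proof* Put $\psi_i=|R_i\cap(S_1\times S_2)|/k_i$. Then $\varphi_i$ is the mean of $\psi$ over $R_i$ and its transpose.

A geodesic of length $r$ from $S_1$ to $S_2$ has an arc from $S_1$ to $S$ among its first $r-1$ arcs. By Lemma 4, $\psi_i\le(r_i-1)\sum_zp_z/k$. The same holds with $q_z$, which gives the first claim.

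Let $r_i=2$. On each $N(z)$ the relation $R_i$ has constant in- and out-degree $k_i\mu_i/k$. Counting paths of length two from $S_1$ to $S_2$ by their midpoints gives $\mu_ik_i\psi_i\le k_i\mu_i\gamma'$.

Finally, with sums over $r_i\in\{0,2\}$, we have

$$\sum k_i=K,\qquad\sum k_i\mu_i=k\beta,\qquad\sum k_i\mu_i\varphi_i=k\Psi.\tag{10}$$

Hence $K\ge\beta$, and the slack in (9) equals $\sum k_i(1-\mu_i/k)(\gamma'-\varphi_i)$. □

**Lemma 9** *For each $z\in S$ the following hold, also with $P$ and $Q$ exchanged.*

1. *$K\ge|N(P)|+|N(Q)|-2k$.*
2. *If $P$ contains an edge, then $|N(P)|\ge k+\beta$. If it contains a triangle with $t$ common neighbours, then $|N(P)|\ge3\beta+t\ge k+2q$.*
3. *If $P$ is triangle-free, then $\alpha:=2\beta-2q-p\ge0$ and $\bar e(P,C)\le p\alpha/2$.*
4. *If $x,x'\in P$ and $v\in C$ form a triangle, then $q\le|T_x\cap T_v|+|T_{x'}\cap T_v|$.*

*Proof* 1. The sets $N(P)$ and $N(Q)$ lie in $B_2(z)$ and meet only in $S$.

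2. The bounds $k+\beta$ and $3\beta+t$ follow from inclusion and exclusion. The three sets $T_x$ of a triangle all contain $Q$, so $t\ge k-q-3(\beta-q)$.

3. Mantel's theorem gives $e(P)\le p^2/4$, that is, $\sum_{x\in P}|T_x\cap P|\ge p^2/2$. Hence $0\le\bar e(P,C)\le p(\beta-q)-p^2/2$.

4. Put $O_u=N(u)\setminus N(z)$. For adjacent $u,v\in N(z)$ we have $\beta=|N(u)\setminus N(v)|=|O_u\setminus O_v|+|T_v\setminus T_u|$. Thus $|O_u\setminus O_v|=|T_u\cap T_v|$. Now use $|O_x\setminus O_{x'}|\le|O_x\setminus O_v|+|O_v\setminus O_{x'}|$ and $Q\subseteq T_x\cap T_{x'}$. □

These inequalities lead to an estimate for balls of radius two, which is tight for both exceptional families. Its proof is in section 8.

**Proposition 10** *We have $K+\beta\ge\eta+4\gamma$. If $\beta<3\eta/2$, then even $K+\beta\ge5\eta$.*

### 6.2 Proof of Theorem 2

Define

$$E(t)=\sum_ik_i\max\{t-\varphi_i,0\}-t(t+s),\qquad H(t,\theta)=(K-\beta)(t-\theta)-t(t-\beta)-\eta\gamma.$$

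Lemma 5 gives $E(a)=0$. Keeping only the terms with $r_i\le2$, and using (9) and $\Psi\le\eta\gamma$, we obtain

$$E(t)\ge(k-s)t+H(t,\gamma').\tag{11}$$

The function $H$ is concave in $t$ and nonincreasing in $\theta$. By Proposition 10,

$$H(2\gamma,\gamma)=\gamma(K+\beta-\eta-4\gamma)\ge0.\tag{12}$$

Put $t_0=\min\{a,2\gamma\}$. We first show that $E(t_0)\le0\le H(t_0,\gamma')$.

*The case $a\ge2\gamma$.* The second inequality follows from (12). For the first, let $j\ge2$ be an integer and $j\gamma\le t\le\min\{a,(j+1)\gamma\}$. Either $b_{j+1}=n\ge s+2a$, or the spheres of radii $3,\dots,j+1$ are separators. In the latter case, since $k+K\ge\beta+K\ge5\gamma$ and $s\ge2\gamma$,

$$b_{j+1}\ge k+K+(j-1)s\ge s+(2j+1)\gamma.$$

So $b_{j+1}\ge s+t+j\gamma$ in both cases. Lemma 8 now gives

$$E(t)-E(j\gamma)\ge(t-j\gamma)(b_{j+1}-s-t-j\gamma)\ge0.$$

Hence $E(2\gamma)\le E(a)=0$.

*The case $a<2\gamma$.* Here $E(t_0)=0$ and $\beta\le a<2\gamma$. If $\beta\ge3\eta/2$, then Proposition 10 gives

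$$H(\beta,\gamma)\ge(2\gamma-\beta)(2\beta-2\gamma-\eta)\ge0.$$

By (12) and concavity, $H(a,\gamma')\ge H(a,\gamma)\ge0$.

Suppose that $\beta<3\eta/2$. By Lemma 9(2,3), every $z$ satisfies $2q_z\le a$ or $2q_z+p_z\le2\beta$. Thus $\gamma'\le\max\{a/2,2\beta/3\}$, and

$$H(a,\gamma')\ge(5\eta-2\beta)\big(a-\max\{a/2,2\beta/3\}\big)-a(a-\beta)-\eta^2.$$

As a function of $a$, the right-hand side is concave on $[\beta,2\eta]$. Its values at the endpoints are $(3\eta-2\beta)(\beta-\eta)/3\ge0$ and $0$. So again $H(a,\gamma')\ge0$.

*Equality.* It follows that $s=k$, that $H(t_0,\gamma')=0$, and that (11) is tight at $t_0$. In particular (9) is tight and $\Psi=\eta\gamma$. Hence $p_z=q_z=\eta=\gamma=\gamma'$ for all $z$, and $K\ge5\eta-\beta$.

The above estimates of $H(t_0,\gamma')$ remain valid with $5\eta-\beta$ in place of $K$. Since $t_0>\gamma'$, this value of $H$ is strictly increasing in $K$. Therefore $K=5\eta-\beta$.

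Call two vertices *twins* if they have the same neighbourhood. The twin classes have the common size $\tau=\sum_{\mu_i=k}k_i$, and $G$ is the $\tau$-fold blow-up of a graph $G'$. A vertex lies in $S_1$, $S_2$ or $S$ according as it has neighbours on the first side only, on the second side only, or on both. So these sets are unions of twin classes, and $\varphi_i=0$ when $\mu_i=k$.

By (10) and equality in (9), we get $\eta^2=\Psi=(\beta-\tau)\eta$. Thus

$$\beta=\eta+\tau,\qquad K=4\eta-\tau.$$

Fix $z\in S$. For $x\in P$, the set $T_x$ now consists of $Q$ and the twins of $x$. So $P$, and likewise $Q$, is complete multipartite with $\eta/\tau$ parts and is completely joined to $C$.

*The cycles.* Let $\eta=\tau$. Take $x\in P$ and a neighbour $x'\in S_1$ of $x$. Then $N(x)$ consists of $C$, the twins of $z$ and the twins of $x'$. A vertex of $N(x)\cap S$ has only $\tau$ neighbours in $S_1$, namely the twins of $x$. So $x$ and $x'$ have no common neighbour, and $k=\beta=2\tau$. Hence $G'$ is a cycle. Its length is at least six, because both sides contain an edge.

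*The cuboctahedron.* Let $\eta\ge2\tau$. A vertex $v\in C$ would have $T_v\subseteq C$, contrary to Lemma 9(4). So $C$ is empty. If $\eta\ge3\tau$, then Lemma 9(1,2) gives $K\ge4\eta$, a contradiction. Hence $\eta=2\tau$.

Now $G'$ has valency $4$, each edge lies in exactly one triangle, and balls of radius two have $11$ vertices. So $G'$ is the line graph of a connected triangle-free cubic graph. In such a line graph, the ball of radius two around an edge has size $13$ minus the number of $4$-cycles through that edge. Thus every edge lies in two $4$-cycles.

Comparing the three edges at a vertex, we see that each path of length two lies in exactly one $4$-cycle. So vertices at distance two have exactly two common neighbours. Let $u$ have neighbours $v_1,v_2,v_3$, and let $u_{ij}$ be the second common neighbour of $v_i$ and $v_j$. The three vertices $u_{ij}$ are distinct, and any two of them must share their third neighbour. The cubic graph is therefore the cube. □

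## 7 Conclusion

For connected graphs formed by one class of a commutative scheme, polygon quotients are the only source of separators far below the order $\sqrt{ka}$. For $a\ge k$, the linear constraints (2)–(4) already certify this. We have not optimized $c_0$, so Theorem 1 is of asymptotic interest, while Theorem 2 is exact.

The restriction to one class is necessary. The square of a long cycle of prime length is a union of two classes of a primitive symmetric scheme, and it has a balanced separator with four vertices.

For noncommutative schemes we obtain only the order $(k^2a)^{1/3}$. We do not know whether $\sqrt{ka}$ holds there too. Commutativity enters only when a sweep is kept inside one relation in Lemma 6.

## 8 Proof of Proposition 10

Choose $z\in S$ with $p+q=2\eta$, so that $k=2\eta+c$. The argument is symmetric in the two sides. We assume that $K+\beta<5\eta$, since otherwise there is nothing to prove. We must show that $\beta\ge3\eta/2$ and $K+\beta\ge\eta+4\gamma$.

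**Step 1: $c<\lambda$.** Otherwise $m_1,m_2\ge\beta\ge2\eta$. For $X\subseteq S$ we have

$$|N(X)\cap S_2|\ge\min\{m_2,|X|\}\ge2\eta|X|/k.$$

Indeed, if the first inequality failed, replacing $X$ by $N(X)\cap S_2$ would give a smaller separator.

Sum this over $X=N(x)\cap S$ for $x\in S_1$, and average with the same bound for the other side. This gives $\Phi\ge2\eta\gamma$. By (9), $K-\beta\ge\eta$. So $K+\beta\ge5\eta$, a contradiction.

Every vertex of $N(z)$ has $\lambda>c$ neighbours in $N(z)$, so both $P$ and $Q$ contain edges. Lemma 9(1,2) gives $K\ge2\beta$, whence $\beta<5\eta/3$. If both sets contained triangles, it would give $K\ge4\eta$, which is impossible. So we may assume that $P$ is triangle-free, and that $p\le q$ if $Q$ is triangle-free too. Write

$$p=\eta-y,\qquad q=\eta+y,\qquad\varepsilon=2\beta-3\eta=\alpha+y<\eta/3.$$

If $Q$ contains a triangle, then $K\ge\beta+2p$, which implies $\alpha<y$. In either case $y\ge0$ and $0\le\alpha\le\varepsilon<q/3$. In particular $\beta\ge3\eta/2$.

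**Step 2: a bound on $c$.** Take an edge $xx'$ in $P$. The sets $T_x$ and $T_{x'}$ cover $Q$ twice and $P$ at least once. Their remaining total multiplicity is $2\beta-2q-p=\alpha$. So at least $c-\alpha$ vertices $v\in C$ are adjacent to both $x$ and $x'$.

For each of them, Lemma 9(4) gives $q\le2|T_v\cap Q|+|T_v\cap P|+\alpha$. Summing and using Lemma 9(3), we get

$$(c-\alpha)(q-\alpha)\le2\bar e(Q,C)+p\alpha/2.\tag{13}$$

**Step 3: $Q$ is triangle-free.** Suppose not, and let $\nu$ be the mean of $|T_v\cap Q|$ over $v\in Q$. We claim that some triangle in $Q$ has $t\ge q-3\nu$ common neighbours. We may assume $3\nu<q$.

Choose $v_1,v_2,v_3\in Q$ in turn, each minimizing $|T_v\cap Q|$ among the vertices adjacent to all earlier ones. Let $u_j$ count the vertices of $Q$ first covered by $T_{v_j}$. By minimality, each vertex still available at step $j$ has $|T_v\cap Q|\ge u_j$.

The process cannot stop early, since then $q\nu\ge\sum u_j^2\ge q^2/2$. With $u=u_1+u_2+u_3$ we get

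$$q\nu\ge\sum u_j^2+(q-u)\max_ju_j\ge qu/3.$$

So the triangle has at least $q-u\ge q-3\nu$ common neighbours, as claimed.

It follows that

$$\bar e(Q,C)=q(\beta-p-\nu)\le q(\beta-p-q/3+t/3).$$

Lemma 9(1,2) gives $K\ge4\beta+t-k$, and so $c>5\beta-7\eta+t$. These inequalities are homogeneous, and we scale them to $\eta=1$. Substitution in (13) yields

$$\Big(\frac{1+5y+3\alpha}2+t\Big)(q-\alpha)<q\,\frac{1+7y+3\alpha+2t}3+\frac{p\alpha}2.$$

Since $q-\alpha\ge2q/3$, we may drop the terms containing $t$. What remains simplifies to $(1+y)^2<3\alpha+9\alpha\varepsilon$. But $\alpha<y$ and $\varepsilon<1/3$ give $\alpha<1/6$, so the right-hand side is less than $1$. This is a contradiction.

**Step 4: $c\le\varepsilon$.** Again scale to $\eta=1$. Lemma 9(3), applied to $Q$, gives $\bar e(Q,C)\le q(\alpha+2y)/2$. By (13) and $q-\alpha\ge2q/3$,

$$c\le13\alpha/4+3y<4/3.$$

Each vertex of $C$ has at least $\beta-c$ non-neighbours in $P\cup Q$. Hence

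$$c(\beta-c)\le\bar e(P,C)+\bar e(Q,C)\le\varepsilon+y^2\le\varepsilon+\varepsilon^2.$$

Here $\beta=(3+\varepsilon)/2$. The concave function $u\mapsto u(\beta-u)-\varepsilon-\varepsilon^2$ equals $\varepsilon(1-3\varepsilon)/2\ge0$ at $u=\varepsilon$. It equals $(\frac13-\varepsilon)(\frac23+\varepsilon)>0$ at $u=4/3$. It is therefore positive between these points, and so $c\le\varepsilon$.

In the original scale we now have

$$c\le\varepsilon<\eta/3,\qquad\lambda=k-\beta\le(\eta+c)/2<2\eta/3.\tag{14}$$

**Step 5: counting the edges inside $S$.** Put $\xi=k+\beta-K$ and $\zeta=k-2\gamma$. Then $c\le\zeta$ and $2e(S)=k(s-2\gamma)\le k\zeta$. The desired inequality $K+\beta\ge\eta+4\gamma$ reads $\xi\le2\zeta+\varepsilon-c$. So it suffices to prove $\xi\le2\zeta$, and we may assume $\xi>0$.

For $x\in P\cup Q$, put $U_x=N(x)\setminus S$, $X_x=N(x)\cap S$ and $u_x=2|U_x|-k$. Let $\delta_x\le\lambda$ be the number of neighbours of $x$ in $P\cup Q$.

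For an edge $xx'$ in $P$, the sets $U_x\cup U_{x'}$ and $N(Q)$ are disjoint subsets of $B_2(z)$. Since $|N(Q)|\ge k+\beta$,

$$\xi\le k-|U_x|-|U_{x'}|+|U_x\cap U_{x'}|.$$

The same holds for edges in $Q$. Summing over all ordered edges of $P\cup Q$ gives

$$\xi\sum_x\delta_x\le\sum_x(I_x-\delta_xu_x),\qquad I_x=\sum_{x'\in N(x)\cap(P\cup Q)}|U_x\cap U_{x'}|.\tag{15}$$

We have $I_x\le\lambda\delta_x$. As $N(x)$ induces a $\lambda$-regular graph, we also have $I_x\le2e(U_x)=2e(X_x)+\lambda u_x$. Use the first bound if $u_x>\delta_x$ and the second otherwise. Both give

$$I_x-\delta_xu_x\le2e(X_x)+\lambda(\lambda-\delta_x).$$

Each edge of $S$ lies in at most $\lambda$ of the sets $X_x$, so $\sum_x2e(X_x)\le\lambda k\zeta$. The sum $\sum_x(\lambda-\delta_x)$ counts the edges between $P\cup Q$ and $C$, so it is at most $\lambda c$. In particular $\sum_x\delta_x\ge\lambda(2\eta-c)$.

Inserting these bounds in (15) and dividing by $\lambda>0$, we obtain

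$$\xi(2\eta-c)\le k\zeta+\lambda c\le(k+\lambda)\zeta.$$

By (14), $k+\lambda<3\eta$ and $2\eta-c>5\eta/3$. Hence $\xi\le9\zeta/5\le2\zeta$. □
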